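# Hybrid Angle Control and Global Stability of Grid-Forming Converters in the Lossless Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known global stability certificates for hybrid angle control (HAC) require a gain ratio, or a grid damping, that is inversely proportional to the parasitic losses. This paper examines what happens when these losses vanish. We use the averaged model of Tayyebi, Anta, and Dörfler, with consistent set-points, a proportionally controlled dc source, and no network resonance at the nominal frequency $\omega_0$.

For any number of converters on a passive linear network with a stiff grid, a single observability margin $d$ decides stabilizability. If $d=0$, no gains stabilize the system. If $d>0$, then for a fixed angle gain $\gamma$ every matching gain $\eta$ below a constant times $d$ yields almost global stability. For one converter with an LCL circuit of resonance frequency $\omega_{\rm res}$ and ac losses $\epsilon$, $d^2$ has order $\epsilon+(\omega_{\rm res}-2\omega_0)^2$. Hence no losses are needed unless $\omega_{\rm res}=2\omega_0$. For fixed $\gamma$, the worst-case ratio $\gamma/\eta$ grows as $\epsilon^{-1/2}$ rather than $\epsilon^{-1}$, and this exponent is sharp.

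On a center-of-inertia grid, a high angle gain is harmful. For one converter with $\omega_{\rm res}\ge4\omega_0$ and small $\eta$, a loss-independent grid damping ensures global stability if and only if $\gamma<\omega_0$. The constants in the sufficient conditions are not computed.

*Index Terms:* grid-forming converter control, hybrid angle control, lossless networks, almost global stability.

## I. Introduction

Hybrid angle control (HAC) [1] combines matching control [2], with gain $\eta$, and a half-angle feedback, with gain $\gamma$. Its main attraction is a global stability guarantee for a model that retains the dc source, dc link, filter, and line dynamics. On a stiff grid, the guarantee [1, Ths. 2, 3] holds if

$$\frac{\gamma}{\eta}>\frac{1+\mu^2|i^\star|^2}{g_{\rm dc}}+\frac{(\mu v^\star_{\rm dc})^2}{r},\tag{1}$$

where $g_{\rm dc}$ and $r$ model the dc-link and filter losses. On a center-of-inertia (COI) grid, [1, Th. 4] additionally requires a grid damping

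$$D>\frac{\ell^2|i^\star|^2}{r}+\frac{c^2|v^\star|^2}{g}+\frac{\ell_{\rm g}^2|i_{\rm g}^\star|^2}{r_{\rm g}}.\tag{2}$$

These conditions allow small losses, but both diverge as the losses vanish. For the data in [1, Table I], the right-hand side of (1) exceeds $10^9$, whereas that table uses $\gamma/\eta=10^6$.

Later certificates share this feature. The extension to hybrid ac/dc grids [3] has the same form. In [4], a source without lag allows the dc control gain to be added to $g_{\rm dc}$, but the $1/r$ term remains. The incremental passivity condition of [5] is independent of the network, and it too contains this term. In each case the filter resistance must absorb a cross term in the derivative of the incremental energy.

We ask whether HAC really relies on these losses. The answer depends on the grid model.

On a stiff grid, the dc voltage control can damp the entire ac network at all amplitudes, even if every resistor is removed. The only obstruction is an oscillation that no dissipative element can see. For an LCL circuit this occurs exactly when the circuit is lossless and resonates at twice the grid frequency. We also find the sharp worst-case growth of the gain ratio near this point.

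On a COI grid, the usual advice to increase $\gamma$ is reversed. For resonances at or above $4\omega_0$, condition (2) can be replaced by a loss-independent one exactly when $\gamma<\omega_0$.

Several ingredients come from elsewhere. The half-angle storage function is from [1]. Our margin is a version of the distance to unobservability [6]. Adding cross terms to the energy is standard in hypocoercivity [7], and logarithmic Lyapunov functions for bilinear systems appear in [8]. Mirror-frequency coupling [9] and the interaction of dc offsets with second harmonics [10] are familiar from small-signal analysis. The step that makes the analysis global is to join two energies, one centered at the equilibrium and one at the short-circuit state of the network.

Section II introduces the model. Section III treats the stiff grid and Section IV the dynamic grid. Section V concludes, and the Appendix contains the technical proofs.

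## II. Model Description

### A. Preliminaries and Notation

We use per-unit quantities and identify dq-vectors with complex numbers, with imaginary unit $\mathrm j$. Stars denote equilibrium values, and tildes denote deviations from them. Angles evolve on $\mathbb M=\mathbb R/4\pi\mathbb Z$.

A *plant* consists of all model data except the HAC gains. Throughout, the plant ranges over a fixed compact set $\mathcal P$, which may contain lossless plants. The positive constants $C$ and $\alpha$, and those implicit in $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on $\mathcal P$ unless stated otherwise. They may change between lines.

### B. Converters Connected to a Stiff Grid

Each of $n$ converters obeys the following equations of [1], where the index $k$ is suppressed:

$$\dot\theta=\eta\tilde v_{\rm dc}-\gamma s,\qquad s:=\sin(\tilde\theta/2),\tag{3a}$$

$$\tau\dot i_{\rm dc}=i_{\rm r}-\kappa\tilde v_{\rm dc}-i_{\rm dc},\tag{3b}$$

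$$c_{\rm dc}\dot v_{\rm dc}=i_{\rm dc}-g_{\rm dc}v_{\rm dc}-\mu\,\mathrm{Re}(e^{-\mathrm j\theta}i).\tag{3c}$$

Here $\tilde\theta=\theta-\theta_{\rm r}$ and $\tilde v_{\rm dc}=v_{\rm dc}-v^\star_{\rm dc}$. We assume $\tau,\kappa,c_{\rm dc},\mu,v_{\rm dc}^\star,\gamma>0$ and $g_{\rm dc},\eta\ge0$. In energy coordinates $w$, the ac network is

$$\dot w=-(\mathrm j\omega_0I+N+R_{\rm ac})w+\sum_k p_k\mu_kv_{{\rm dc},k}e^{\mathrm j\theta_k}+f,\qquad i_k=p_k^\top w.\tag{4}$$

The matrices $N=-N^\top$ and $R_{\rm ac}=R_{\rm ac}^\top\succeq0$ and the vectors $p_k$ are real. The constant $f$ represents the stiff grid, and $\omega_0>0$.

We assume that $\mathrm j\omega_0I+N$ is invertible, so the network does not resonate at $\omega_0$. Then $\mathrm j\omega_0I+N+R_{\rm ac}$ is invertible too, and the references determine a unique steady state $w^\star$. As in [1], each $i_{\rm r}$ is consistent: it balances (3c) at this state.

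Let $y\in\mathbb R^{n_y}$ collect $\sqrt{\tau/\kappa}\,i_{\rm dc}$ and $\sqrt{c_{\rm dc}}\,v_{\rm dc}$ for all converters, together with $w$. Then $\dot y=(S(\theta)-R)y+\text{const}$, with $S(\theta)$ skew-symmetric and $R\succeq0$. Put $S=S(\theta_{\rm r})$ and $\Delta=S(\theta)-S$. Since $|e^{\mathrm j\theta}-e^{\mathrm j\theta_{\rm r}}|=2|s|$,

$$\dot{\tilde y}=(S-R)\tilde y+\Delta(\tilde y+y^\star),\qquad \Delta=-\Delta^\top,\qquad\|\Delta\|\lesssim\|s\|.\tag{5}$$

The dissipated incremental power is

$$q:=\tilde y^\top R\tilde y=\sum_k\big(\tilde i_{{\rm dc},k}^2/\kappa_k+g_{{\rm dc},k}\tilde v_{{\rm dc},k}^2\big)+\tilde w^HR_{\rm ac}\tilde w.$$

The set $\Omega^\star=\{s=0,\ \tilde y=0\}$ consists of $2^n$ equilibria. The desired one is $x_{\rm s}^\star=(\theta_{\rm r},y^\star)$.

**Definition 1 (Global stability).** The closed loop is *globally stable* if every trajectory converges to a point of $\Omega^\star$, and $x^\star_{\rm s}$ is locally exponentially stable and attracts almost all initial conditions.

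### C. The LCL Circuit

The circuit of [1] is the case $n=1$ with

$$\begin{aligned}\ell\dot i&=\mu v_{\rm dc}e^{\mathrm j\theta}-(r+\mathrm j\omega_0\ell)i-v,\\ c\dot v&=i-(g+\mathrm j\omega_0c)v-i_{\rm g},\\ \ell_{\rm g}\dot i_{\rm g}&=v-(r_{\rm g}+\mathrm j\omega_0\ell_{\rm g})i_{\rm g}-v_{\rm b},\end{aligned}\tag{6}$$

and $w=(\sqrt\ell\,i,\sqrt c\,v,\sqrt{\ell_{\rm g}}\,i_{\rm g})$. We allow $r,g,r_{\rm g}\ge0$ and define

$$L=\ell+\ell_{\rm g},\quad\omega_{\rm res}^2=\frac{L}{\ell\ell_{\rm g}c},\quad\delta=\omega_{\rm res}-2\omega_0,\quad\epsilon=r+g+r_{\rm g}.$$

Our standing assumption now reads $\omega_{\rm res}\ne\omega_0$.

The matrix $-N$ has orthonormal eigenvectors $e_0,e_\pm$ with eigenvalues $0,\pm\mathrm j\omega_{\rm res}$. No entry of $e_\pm$ vanishes. We choose their phases so that $\beta_a:=p^\top e_a>0$, which gives $\beta_0^2=1/L$ and $\beta_\pm^2=\ell_{\rm g}/(2\ell L)$. With $e^{-\mathrm j\theta_{\rm r}}\tilde w=\sum_az_ae_a$, the equation $\dot{\tilde y}=S\tilde y$ becomes

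$$\tau\dot{\tilde i}_{\rm dc}=-\kappa\tilde v_{\rm dc},\quad c_{\rm dc}\dot{\tilde v}_{\rm dc}=\tilde i_{\rm dc}-\frac\mu2\sum_a\beta_a(z_a+\bar z_a),\quad\dot z_a=\mathrm j\nu_az_a+\mu\beta_a\tilde v_{\rm dc},\tag{7}$$

where $\nu_0=-\omega_0$ and $\nu_\pm=\pm\omega_{\rm res}-\omega_0$.

## III. Closed-Loop Analysis

### A. Undamped Oscillations

Define the *damping margin* $d\ge0$ by

$$d^2=\min\big\{\|(S-\mathrm j\nu I)u\|^2+u^HRu:\ \nu\in\mathbb R,\ u\in\mathbb C^{n_y},\ \|u\|=1\big\}.\tag{8}$$

It does not depend on the HAC gains, and $d\lesssim1$.

**Proposition 1 (Damping margin).**

1. If $d=0$, then $x^\star_{\rm s}$ is not asymptotically stable for any gains.
2. Suppose that no eigenvector of $N$ is annihilated by all $p_k^\top$, and that no eigenvalues $\mathrm j\omega_a,\mathrm j\omega_b$ of $-N$ satisfy $\omega_a+\omega_b=2\omega_0$. Then $d>0$, even without losses.
3. For the LCL circuit, $d^2\asymp\epsilon+\delta^2$.

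*Proof.* If $d=0$, then $Su=\mathrm j\nu u$ and $Ru=0$ for some $u\neq0$. Hence $\dot{\tilde y}=S\tilde y$ has arbitrarily small real solutions of constant nonzero norm with $R\tilde y\equiv0$. Along them $\tilde i_{\rm dc}\equiv0$, so $\tilde v_{\rm dc}\equiv0$ by (3b). Together with $\theta\equiv\theta_{\rm r}$, they solve the closed loop for all gains. This proves 1).

Along such a solution, $\tilde w=\sum_aw_ae^{\mathrm j(\omega_a-\omega_0)t}$, where the $w_a$ lie in distinct eigenspaces of $N$. Moreover, $\mathrm{Re}(e^{-\mathrm j\theta_{{\rm r},k}}p_k^\top\tilde w)\equiv0$ by (3c). Under the hypotheses of 2), the frequencies $\pm(\omega_a-\omega_0)$ are all distinct. Thus $p_k^\top w_a=0$ for all $k$ and $a$, and so $\tilde w=0$, a contradiction.

Part 3) is proved in the Appendix. ∎

At $\omega_{\rm res}=2\omega_0$, a stationary-frame dc offset and a second harmonic both appear at frequency $\omega_0$ on the dc link. With suitable amplitudes they cancel there, and the dc control cannot damp them.

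### B. Stability Analysis

Put

$$\rho=\max_k\frac{\eta_k}{\gamma_k},\qquad\xi=\max_k\min\Big\{1+\frac1{g_{{\rm dc},k}},\,(1+\gamma_k)^2\Big\}.$$

Note that $\xi$ is finite even if $g_{{\rm dc},k}=0$. We need two lemmas.

**Lemma 1 (Quadratic storage).** If $d>0$, there is a quadratic form $U$ with $\frac14\|\tilde y\|^2\le U\le\|\tilde y\|^2$ and the following property. Along $\dot{\tilde y}=(S-R+\Delta)\tilde y+e$, for any skew-symmetric $\Delta(t)$ and any input $e(t)$,

$$\dot U\le-\alpha\big(q+d^2\|\tilde y\|^2\big)+C\big(\|\Delta\|^2\|\tilde y\|^2+d^{-2}\|e\|^2\big).\tag{9}$$

The proof is in the Appendix. The term $\|\Delta\|^2\|\tilde y\|^2$ makes (9) insufficient at large amplitudes. The next lemma supplies an energy whose derivative has no such term.

**Lemma 2 (Short-circuit energy and angle storage).** There are smooth functions $\mathcal W$ and $\mathcal S\ge0$ such that $|\mathcal W-\frac12\|\tilde y\|^2|\lesssim1+\|\tilde y\|$ and, along the closed loop,

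$$\dot{\mathcal W}\le-\tfrac12q+C\xi,\qquad\dot{\mathcal S}\le-\|s\|^2+C\xi\rho^2q.\tag{10}$$

Here $\mathcal S=\sum_k\frac4{\gamma_k}\big(1-\cos\frac{\tilde\vartheta_k}2\big)$, where each $\tilde\vartheta_k-\tilde\theta_k$ is a linear function of $\tilde y$.

*Proof.* Let $w_{\rm sc}=(\mathrm j\omega_0I+N+R_{\rm ac})^{-1}f$ be the steady state with all converter terminals shorted. Put $\hat w=w-w_{\rm sc}$ and

$$W=\tfrac12\|\hat w\|^2+\sum_k\Big(\frac{\tau}{2\kappa}\tilde i_{\rm dc}^2+\frac{c_{\rm dc}}2v_{\rm dc}^2\Big),\qquad h(\theta)=i_{\rm r}-\mu\,\mathrm{Re}(e^{-\mathrm j\theta}p^\top w_{\rm sc}).$$

The functions $h$ and $h'$ are bounded. The modulated terms containing $\hat w$ cancel in $\dot W$, which gives

$$\dot W=-\hat w^HR_{\rm ac}\hat w+\sum_k\Big(v_{\rm dc}^\star\tilde i_{\rm dc}-\frac{\tilde i_{\rm dc}^2}\kappa-g_{\rm dc}v_{\rm dc}^2+v_{\rm dc}h(\theta)\Big)\le-\tfrac34q+C+\sum_k\tilde v_{\rm dc}h(\theta).$$

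We treat each converter according to which of its two terms in $\xi$ is smaller. Write $\mathcal S_k$ for its summand in $\mathcal S$.

*Case $1+1/g_{\rm dc}\le(1+\gamma)^2$.* Set $G_k=0$ and $\vartheta=\theta$. Then $\tilde v_{\rm dc}h\le\frac14g_{\rm dc}\tilde v_{\rm dc}^2+C\xi$, and

$$\dot{\mathcal S}_k=\tfrac2\gamma s(\eta\tilde v_{\rm dc}-\gamma s)\le-s^2+\rho^2\tilde v_{\rm dc}^2\le-s^2+\xi\rho^2q.$$

*Case $(1+\gamma)^2<1+1/g_{\rm dc}$.* Put $\zeta=\tau\tilde i_{\rm dc}/\kappa$, so that $\dot\zeta=-\tilde v_{\rm dc}-\zeta/\tau$. Set

$$\vartheta=\theta+\eta\zeta,\qquad G_k=\zeta\int_0^1h(\theta+\lambda\eta\zeta)\,d\lambda.$$

We have $\partial_\zeta G_k=h(\vartheta)$, $\eta\,\partial_\theta G_k=h(\vartheta)-h(\theta)$, and $|G_k|+|\partial_\theta G_k|\lesssim|\zeta|$. Therefore

$$\tilde v_{\rm dc}h(\theta)+\dot G_k=-h(\vartheta)\frac\zeta\tau-\gamma s\,\partial_\theta G_k\le C(1+\gamma)|\zeta|\le\frac{\tilde i_{\rm dc}^2}{4\kappa}+C\xi.$$

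Next, $\dot\vartheta=-\gamma(s+\Lambda_1)$ with $\Lambda_1=\eta\zeta/(\gamma\tau)$. Also $\sin(\tilde\vartheta/2)=s+\Lambda_2$ with $|\Lambda_2|\le\eta|\zeta|/2$. Hence

$$\dot{\mathcal S}_k=-2(s+\Lambda_1)(s+\Lambda_2)\le-s^2+\Lambda_1^2+\Lambda_2^2\le-s^2+C\xi\rho^2q.$$

The function $\mathcal W=W+\sum_kG_k$ has the required properties. ∎

**Theorem 1 (Main result: global stability without losses).** There is a constant $C_{\mathcal P}$ such that, for every plant in $\mathcal P$ with $d>0$, the closed loop (3)–(4) is globally stable whenever

$$\max_k\frac{\eta_k}{\gamma_k}\le\frac{d}{C_{\mathcal P}\,\xi}.\tag{11}$$

*Proof.* Define $\mathcal N=d^{-2}\log(1+d^2U)$ and $\chi=d^2\|\tilde y\|^2/(1+d^2\|\tilde y\|^2)$. Apply Lemma 1 to (5) with $e=\Delta y^\star$, and divide by $1+d^2U$. This gives

$$\dot{\mathcal N}\le-\frac{\alpha q}{1+d^2\|\tilde y\|^2}-\alpha\chi+Cd^{-2}\|s\|^2.\tag{12}$$

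Fix $C_0$ with $\frac14\|\tilde y\|^2-C_0\le\mathcal W\le\|\tilde y\|^2+C_0$. Choose a smooth function $\Phi$ with $0\le\Phi'\le1$ that vanishes below $C_0+d^{-2}$ and has slope one above $C_0+2d^{-2}$. Then:

- where $\Phi'(\mathcal W)>0$, we have $\chi\ge\frac12$;
- where $\Phi'(\mathcal W)<1$, we have $d^2\|\tilde y\|^2\lesssim1$.

By the first property and (10),

$$\tfrac{d}{dt}\Phi(\mathcal W)\le-\tfrac12\Phi'(\mathcal W)q+C\xi\chi.$$

By the second property, (12) supplies a fixed multiple of $-q$ wherever $\Phi'(\mathcal W)<1$. Since $\xi\ge1$, a sufficiently large constant $M$ therefore gives

$$\tfrac d{dt}\big(\Phi(\mathcal W)+M\xi\mathcal N\big)\le-\tfrac12q-\chi+C_1\xi d^{-2}\|s\|^2.$$

Now define

$$\mathcal V=\Phi(\mathcal W)+M\xi\mathcal N+(1+C_1\xi d^{-2})\,\mathcal S.$$

Using (10) and $d\lesssim1$, we obtain

$$\dot{\mathcal V}\le-\big(\tfrac12-C\xi^2\rho^2d^{-2}\big)q-\chi-\|s\|^2\le-\chi-\|s\|^2,$$

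where the last step holds under (11) if $C_{\mathcal P}$ is large. The function $\mathcal V$ has compact sublevel sets. By LaSalle's principle, every trajectory converges to a point of the finite set $\Omega^\star$.

It remains to classify these points. Near each of them $\Phi(\mathcal W)=0$, and each is a critical point of $\mathcal V$. Moreover, $\dot{\mathcal V}$ is locally bounded above by a negative definite quadratic form. Thus the Jacobian $A$ and the Hessian $H$ of $\mathcal V$ satisfy $A^\top H+HA\prec0$.

By the inertia theorem [11], this inequality implies that $A$ has no imaginary eigenvalues, and that it has as many unstable eigenvalues as $H$ has negative ones. At $x_{\rm s}^\star$ we have $H\succ0$. At any other point of $\Omega^\star$, some $\tilde\theta_k$ equals $2\pi$, and $H$ is negative in that direction. These points are hyperbolic and unstable, so their stable manifolds have measure zero. ∎

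Combining Proposition 1 and Theorem 1 gives the following.

**Corollary 1 (LCL circuit).** Consider (3) and (6) with $\omega_{\rm res}\ne\omega_0$, and fix $\gamma>0$. If $\epsilon+\delta^2>0$, the closed loop is globally stable for

$$0\le\eta\le\alpha_\gamma\sqrt{\epsilon+\delta^2},$$

where $\alpha_\gamma>0$ depends only on $\gamma$ and $\mathcal P$. In particular, for $r=g=r_{\rm g}=g_{\rm dc}=0$, stabilizing gains with $\eta>0$ exist if and only if $\omega_{\rm res}\ne2\omega_0$.

### C. Sharpness of the Gain Condition

**Theorem 2 (Instability near the second harmonic).** Fix $\gamma_0>0$ and all LCL plant data except $c$, the ac losses, and the consistent reference $i_{\rm r}$. Choose $c$ so that $\delta>0$, and let $r/\ell=g/c=r_{\rm g}/\ell_{\rm g}=\sigma\in[0,\delta^2]$. There is a constant $C$, depending only on the fixed data, such that $x^\star_{\rm s}$ is linearly unstable whenever

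$$\gamma\ge\gamma_0\quad\text{and}\quad C\delta\le\eta/\gamma\le1/C.$$

*Proof.* For large $C$, both $\delta$ and $\rho=\eta/\gamma$ are small. In the linearization, the modal equations in (7) become

$$\dot z_a=(\mathrm j\nu_a-\sigma)z_a+\mu\beta_a(\tilde v_{\rm dc}+\mathrm jv_{\rm dc}^\star\tilde\theta).$$

The transfer function from $\tilde v_{\rm dc}$ to $v^\star_{\rm dc}\tilde\theta$ is $K(\lambda)=\eta v_{\rm dc}^\star/(\lambda+\gamma/2)$. Eliminating all variables but $\tilde v_{\rm dc}$ shows that every root $\lambda$ of

$$\sum_a\beta_a^2\Big(\frac{1+\mathrm jK}{\lambda+\sigma-\mathrm j\nu_a}+\frac{1-\mathrm jK}{\lambda+\sigma+\mathrm j\nu_a}\Big)+\frac{2Y_{\rm dc}}{\mu^2}+\frac{2\,\mathrm{Im}(e^{-\mathrm j\theta_{\rm r}}i^\star)}{\mu v^\star_{\rm dc}}K=0$$

is an eigenvalue. Here $Y_{\rm dc}=c_{\rm dc}\lambda+g_{\rm dc}+\kappa/(1+\tau\lambda)$.

Put $\lambda=\mathrm j\omega_0-\sigma+\mathrm j\delta\psi$ with $|\psi|\le2$. Then $K=K_0+O(\rho\delta)$, where $K_0=K(\mathrm j\omega_0)=O(\rho)$. The equation becomes

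$$\frac{\beta_+^2(1+\mathrm jK)}{\mathrm j\delta(\psi-1)}+\frac{\beta_0^2(1-\mathrm jK)}{\mathrm j\delta\psi}+O(1)=0,$$

with a remainder analytic in $\psi$. Let $\psi_0=\beta_0^2/(\beta_0^2+\beta_+^2)\in(0,1)$. Clearing denominators gives

$$\psi-\psi_0+\mathrm jK_0\big((1-\psi_0)\psi+\psi_0(1-\psi)\big)+O(\delta)=0.$$

Rouché's theorem yields a root $\psi=\psi_0+O(\rho+\delta)$. Substituting it back gives

$$\psi=\psi_0-2\mathrm j\psi_0(1-\psi_0)K_0+O(\delta+\rho^2).$$

Since $\sigma\le\delta^2$,

$$\mathrm{Re}\,\lambda=2\psi_0(1-\psi_0)\,\delta\,\mathrm{Re}K_0+O(\delta^2+\delta\rho^2).$$

Finally, $\mathrm{Re}K_0=2\eta\gamma v^\star_{\rm dc}/(\gamma^2+4\omega_0^2)\gtrsim\rho$ for $\gamma\ge\gamma_0$. Hence $\mathrm{Re}\,\lambda>0$ if $C$ is large. ∎

**Remark 1 (Interpretation).** First, fix $\gamma$ and consider the threshold above which every ratio $\gamma/\eta$ is globally stabilizing. On the family in Theorem 2, this threshold has order exactly $1/d\asymp1/\delta$ as $\delta\to0$. Taking $\sigma=\delta^2$ shows that the exponent in the worst-case bound $\epsilon^{-1/2}$ cannot be improved.

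Second, if $\omega_{\rm res}$ stays away from $\omega_0$ and $2\omega_0$, one pair of gains with $\eta>0$ works for all losses in a bounded set. Neither divergence in (1) is then present in the actual system.

Third, (11) depends on the network and has an unspecified constant. It therefore does not replace the explicit, network-independent test of [5] when the losses are substantial.

## IV. Dynamic Grid

### A. Model and Gain Threshold

The COI model of [1] is obtained from (3) and (6) as follows. Replace $\omega_0$ by the grid frequency $\omega$ in (6), replace $v_{\rm b}$ by $b\omega$ with $b>0$, and use

$$\dot\theta=\omega_0-\omega+\eta\tilde v_{\rm dc}-\gamma s,\qquad J\dot\omega=T_{\rm m}-D\omega+b\,\mathrm{Re}\,i_{\rm g}.\tag{13}$$

The consistent torque is $T_{\rm m}=D\omega_0-b\,\mathrm{Re}\,i_{\rm g}^\star$. The points of $\Omega^\star$ now also satisfy $\omega=\omega_0$.

In this section the losses $(r,g,r_{\rm g},g_{\rm dc})$ range over a fixed cube $[0,\bar\epsilon]^4$ with $\bar\epsilon>0$. The other circuit data are fixed, with $\omega_{\rm res}\notin\{\omega_0,2\omega_0\}$. Constants may depend on $\gamma$, but not on $D$, $J$, or $\eta$.

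**Definition 2 (Admissible angle gain).** A gain $\gamma>0$ is *admissible* if there is $D_0$ with the following property. For every $D\ge D_0$ and $J>0$, there is $\eta_0>0$ such that the closed loop is globally stable for all $\eta\in[0,\eta_0]$ and all losses in the cube.

**Theorem 3 (Gain threshold on a dynamic grid).** Let

$$\gamma_{\rm c}=\min\{\omega_0,\ |\omega_0-\omega_{\rm res}/2|,\ |\omega_0-\omega_{\rm res}|\}.$$

1. Every $\gamma\in(0,\gamma_{\rm c})$ is admissible.
2. No $\gamma\ge\omega_0$ is admissible.
3. For all but finitely many $\gamma>\omega_0$, there are arbitrarily large $D$, with corresponding $J$ and strictly positive losses, such that for all small $\eta\geq 0$ the closed loop has an exponentially stable equilibrium with $|\omega|<\omega_0/2$.

In particular, if $\omega_{\rm res}\ge4\omega_0$, then $\gamma$ is admissible if and only if $\gamma<\omega_0$.

### B. Closed-Loop Stability

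Let $S_0(\varphi)$ be the matrix $S(\varphi)$ with $\omega_0$ replaced by zero. It describes the circuit in the stationary frame. Put $T=2\pi/\omega_{\rm res}$.

**Lemma 3 (Uniform contraction).** Let $\gamma<\gamma_{\rm c}$. There is $\alpha>0$ such that the transition matrix of $\dot u=(S_0(\varphi(t))-R)u$ over $[0,T]$ has norm at most $1-\alpha$. This holds for all losses in the cube and all Lipschitz $\varphi$ with $|\dot\varphi-\omega_0|\le\gamma$.

The proof is in the Appendix.

*Proof of Theorem 3, part 1).* We first find an ultimate bound on $\tilde y$ that is independent of $D$, and then apply a Lyapunov argument within that bound. Assume $D\ge1$.

*Step 1: one time window.* Let $\dot\theta_{\rm g}=\omega$ and $\theta_{\rm c}=\theta+\theta_{\rm g}$. Let $u$ be the energy coordinates of

$$\big(\tilde i_{\rm dc},\ \tilde v_{\rm dc},\ e^{\mathrm j\theta_{\rm g}}i,\ e^{\mathrm j\theta_{\rm g}}v,\ e^{\mathrm j\theta_{\rm g}}(i_{\rm g}-\mathrm jb/\ell_{\rm g})\big).$$

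The shift in the last entry removes the unbounded term $b\omega$. Thus

$$\dot u=(S_0(\theta_{\rm c})-R)u+f_0(t),\qquad\|f_0\|\lesssim1.\tag{14}$$

Also, $\big|\|u\|-\|\tilde y\|\big|\lesssim1$ and $u^\top Ru\le2q+C$.

Consider a window $[t,t+T]$ and put $I_t=\int_t^{t+T}q$. With $\zeta=\tau\tilde i_{\rm dc}/\kappa$, the function

$$\varphi(t')=\theta_{\rm c}(t')+\eta\zeta(t')+\frac\eta\tau\int_t^{t'}\zeta$$

has derivative $\omega_0-\gamma s$. On the window, $\|\theta_{\rm c}-\varphi\|_{L^1}\lesssim\eta\sqrt{I_t}$. All transition matrices involved have norm at most one. Variation of constants and Lemma 3 therefore give a constant $\alpha_1>0$ such that

$$\eta^2I_t\le\alpha_1\quad\Longrightarrow\quad\|u(t+T)\|\le(1-\alpha_1)\|u(t)\|+C.\tag{15}$$

By (14), $\|u\|\le\|u(t)\|+C$ on the window, and $\frac d{dt}\frac12\|u\|^2=-u^\top Ru+u^\top f_0$. Integrating this identity and using (15) shows that, on every window,

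$$I_t\ge\min\{\alpha\|u(t)\|^2-C,\ \alpha_1/\eta^2\}.\tag{16}$$

*Step 2: ultimate bounds.* Put $i_0=i_{\rm r}+\kappa v^\star_{\rm dc}$. The total energy $E=\frac12\|y\|^2+\frac12J\omega^2$ satisfies

$$\dot E=-y^\top Ry+\frac{i_0i_{\rm dc}}\kappa+T_{\rm m}\omega-D\omega^2\le-\tfrac12q-\tfrac12D\omega^2+CD.\tag{17}$$

In particular, solutions exist for all positive times. Suppose that $\eta^2D$ is sufficiently small. By (16) and (17), there is $u_1(D)$ such that $\|u(t)\|\ge u_1$ implies $E(t+T)\le E(t)-1$.

If instead $\|u(t)\|<u_1$ and $E(t)$ is large, then $|\omega(t)|$ is large. On the window, $J\dot\omega=-D\omega+O(D+u_1)$. Hence $\int_t^{t+T}\omega^2$ is large once $E(t)$ exceeds a threshold depending on $D$ and $J$, and again $E(t+T)\le E(t)-1$.

Since $E$ grows by at most $CDT$ per window, every trajectory eventually satisfies $E\le E_1(D,J)$. From then on $I_t\lesssim1+E_1$. For $\eta\le\eta_0(D,J)$, the premise of (15) thus holds on all late windows. Iterating (15) shows that eventually $\|\tilde y\|\le C_2$, where $C_2$ is independent of $D$, $J$, $\eta$, and the losses.

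*Step 3: convergence.* On the set $\|\tilde y\|\le C_2$, we have $\dot{\tilde y}=(S-R)\tilde y+e$ with $\|e\|\lesssim|s|+|\tilde\omega|$. By Proposition 1, $d\gtrsim1$. Put $\mathcal S=\frac4\gamma(1-\cos\frac{\tilde\theta}2)$. Lemma 1 and (13) give

$$\begin{aligned}\dot U&\le-\alpha\|\tilde y\|^2+C(s^2+\tilde\omega^2),\\ \dot{\mathcal S}&\le-s^2+C(\tilde\omega^2+\eta^2\|\tilde y\|^2),\\ \tfrac d{dt}\big(J\tilde\omega^2/D\big)&\le-\tilde\omega^2+CD^{-2}\|\tilde y\|^2.\end{aligned}$$

Choose first $M_1$ and then $M_2$ large. The function $\mathcal V=U+M_1\mathcal S+M_2J\tilde\omega^2/D$ satisfies

$$\dot{\mathcal V}\le-s^2-\tilde\omega^2-(\alpha-C\eta^2-CD^{-2})\|\tilde y\|^2.$$

The last bracket is positive for $D\ge D_0$ and small $\eta$. All trajectories are bounded and eventually stay in the set where this estimate holds, so they converge to points of $\Omega^\star$. The Hessian argument of Theorem 1 completes the proof. ∎

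### C. Stalled Equilibria

*Proof of Theorem 3, part 2).* Take $r=g=r_{\rm g}=0$ and any $D,J>0$. For small $\eta>0$, the angle

$$\theta=\theta_{\rm r}+2\arcsin\frac{\omega_0-\eta v^\star_{\rm dc}}\gamma$$

is well defined. It satisfies $\sin\theta\ne0$ except for finitely many $\eta$. For the remaining $\eta$, there is $i\in\mathbb C$ with

$$\mu\,\mathrm{Re}(e^{-\mathrm j\theta}i)=i_0,\qquad b\,\mathrm{Re}\,i=-T_{\rm m}.$$

Together with $\omega=v_{\rm dc}=v=0$, $i_{\rm g}=i$, and $i_{\rm dc}=i_0$, this is an equilibrium outside $\Omega^\star$. ∎

*Proof of Theorem 3, part 3).* First let $\eta=0$. Fix $0<\omega_1<\min\{\gamma-\omega_0,\omega_{\rm res},\omega_0/2\}$. For $|\omega|\le\omega_1$, put

$$\theta(\omega)=\theta_{\rm r}+2\arcsin\frac{\omega_0-\omega}{\gamma}.$$

Let $i_{\rm g}(\omega)$ be the line current in the electrical steady state with $\omega$ and $\theta(\omega)$ frozen. Every zero of

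$$F(\omega)=D(\omega_0-\omega)+b\,\mathrm{Re}\big(i_{\rm g}(\omega)-i_{\rm g}^\star\big)$$

gives an equilibrium of the closed loop.

For zero losses and $\omega\ne0$, this steady state is unique. With the transfer reactance $X=\omega L(1-\omega^2/\omega_{\rm res}^2)$, it satisfies

$$\mathrm{Re}\,i_{\rm g}=\frac{\mu v_{\rm dc}\sin\theta}X,\qquad\kappa v_{\rm dc}=i_0-\frac{\mu b\omega\sin\theta}X.$$

Hence $\omega F(\omega)\to i_1(i_0-i_1)/\kappa$ as $\omega\to0$, where $i_1=\mu b\sin\theta(0)/L$. The map $\gamma\mapsto\theta(0)$ is injective and bounded, so this limit is nonzero for all but finitely many $\gamma$. For such $\gamma$, the function $F$ has a simple pole at zero.

Take any $D$ large enough that $F(-\omega_1)>0$. Because of the pole, $F(\omega_2)<0$ for some nonzero $\omega_2\in(-\omega_1,\omega_1)$. Both inequalities persist under small changes of $D$ and for small positive losses. Fix such losses.

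Now $R\succ0$, so the electrical system with frozen $\omega$ and $\theta$ is Hurwitz, and $F$ is smooth on $[-\omega_1,\omega_2]$. Write $F=(\omega_0-\omega)(D-\mathcal D(\omega))$. By Sard's theorem, we may perturb $D$ to a regular value of $\mathcal D$. The first zero of $F$ in this interval then has $F'<0$.

At the corresponding equilibrium, the Jacobian with $\omega$ frozen is block triangular. Its blocks are the Hurwitz electrical matrix and $-\frac\gamma2\cos(\tilde\theta/2)<0$. As $J\to\infty$, all but one eigenvalue of the full Jacobian approach the eigenvalues of these blocks. The remaining one is $F'/J+O(J^{-2})$. The equilibrium is therefore exponentially stable for large $J$, and it persists for small $\eta$. ∎

**Remark 2 (Meaning of the threshold).** First, for $\eta=0$ the converter frequency is confined to $[\omega_0-\gamma,\omega_0+\gamma]$. If this band contains zero, the converter can follow the grid to standstill, where the inductors act as a short circuit. Part 3) shows that this failure is not confined to a null set of initial conditions or to exactly zero losses.

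Second, the circuit in [1, Table I] has $\omega_{\rm res}\approx18\omega_0$, so its threshold is $\omega_0\approx314$ rad/s. The tabulated gain is $\gamma=10^4$. Theorem 3 does not say that this particular example is unstable. It says that this gain is not admissible in the sense of Definition 2.

## V. Summary and Outlook

On a stiff grid, HAC can be tuned for global stability exactly when the margin $d$ is positive, which does not require parasitic losses. For a fixed angle gain, a gain ratio of order $1/d$ suffices, and this order is necessary for a family of LCL circuits near the second harmonic. On a COI grid with $\omega_{\rm res}\ge4\omega_0$ and small matching gain, loss-independent stability holds exactly for $\gamma<\omega_0$.

Three questions remain open. The constants have not been optimized or evaluated for design purposes. For $\omega_{\rm res}<4\omega_0$, Theorem 3 leaves the range $\gamma_{\rm c}\le\gamma<\omega_0$ undecided. Finally, the analysis concerns the exact half-angle law, and does not cover the switched implementation or the current limiter of [1].

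## Appendix: Proof of Technical Results

*Proof of Proposition 1, part 3).* Complexify (7), so that each $\bar z_a$ becomes an independent coordinate $z_a'$ with frequency $-\nu_a$. These coordinates are uniformly equivalent to those in (8).

For the upper bound, take $\nu=\omega_0$, $z_+=\beta_0$, $z_0'=-\beta_+$, and all other coordinates zero. The residual in (8) is $O(|\delta|)$ and the dissipation is $O(\epsilon)$. Hence $d^2\lesssim\epsilon+\delta^2$.

For the lower bound, we may assume that $d$ is small, since $\epsilon+\delta^2\lesssim1$. Let $(u,\nu)$ attain (8), so that $|\nu|\lesssim1$. The bound $u^HRu\le d^2$ makes the source-current component $O(d)$. The first equation in (7) then makes the dc-voltage component $O(d)$. The remaining equations give

$$\sum_a\beta_a(z_a+z_a')=O(d),\qquad(\nu-\nu_a)z_a=O(d),\qquad(\nu+\nu_a)z_a'=O(d).$$

Since $\|u\|=1$, the first relation forces at least two of the six ac coordinates to have modulus $\gtrsim1$. Their frequencies lie within $O(d)$ of $\nu$.

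The six frequencies are $\pm\omega_0$, $\pm(\omega_{\rm res}-\omega_0)$, and $\pm(\omega_{\rm res}+\omega_0)$. They are uniformly separated on $\mathcal P$, except for the pairs belonging to $(z_+,z_0')$ and $(z_+',z_0)$, whose separation is $|\delta|$. Thus $|\delta|\lesssim d$.

After conjugating $u$ if necessary, we have $|z_+|\gtrsim1$ and $z_0,z_-=O(d)$. Therefore

$$d\gtrsim\Big\|R_{\rm ac}^{1/2}\sum_az_ae_a\Big\|\ge|z_+|\,\|R_{\rm ac}^{1/2}e_+\|-Cd.$$

The matrix $R_{\rm ac}={\rm diag}(r/\ell,g/c,r_{\rm g}/\ell_{\rm g})$ is diagonal and no entry of $e_+$ vanishes. It follows that $\sqrt\epsilon\lesssim d$. ∎

*Proof of Lemma 1.* We first show that some real symmetric $Q$ satisfies

$$\|Q\|_F\le d,\qquad R+SQ-QS\succeq n_y^{-2}d^2I,\tag{18}$$

where $\|\cdot\|_F$ is the Frobenius norm. By the minimax theorem,

$$\max_{\|Q\|_F\le d}\lambda_{\min}(R+SQ-QS)=\min_Z\big(\mathrm{tr}(ZR)+d\,\|ZS-SZ\|_F\big),$$

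where $Z$ ranges over the real positive semidefinite matrices of trace one.

Let $\lambda_1\ge\dots\ge\lambda_{n_y}$ be the eigenvalues of $Z$, and set $\lambda_{n_y+1}=0$. Since $\lambda_1\ge1/n_y$, some gap $\lambda_m-\lambda_{m+1}$ is at least $n_y^{-2}$. Let $\Pi$ project onto the first $m$ eigenvectors. Writing the matrices in an eigenbasis of $Z$ shows that

$$Z\succeq n_y^{-2}\Pi,\qquad\|ZS-SZ\|_F\ge n_y^{-2}\|(I-\Pi)S\Pi\|.$$

The skew-symmetric matrix $\Pi S\Pi$ has a complex unit eigenvector $u=\Pi u$, with eigenvalue $\mathrm j\nu$. Put $\varrho=\|(S-\mathrm j\nu I)u\|=\|(I-\Pi)S\Pi u\|$. The expression being minimized is at least $n_y^{-2}(u^HRu+d\varrho)$. This is at least $n_y^{-2}d^2$: the claim is clear if $\varrho\ge d$, and it follows from (8) if $\varrho<d$. This proves (18).

Now set $U=\frac12\tilde y^\top(I+\alpha_0Q)\tilde y$, where $\alpha_0$ is a small constant with $\alpha_0d\le\frac12$. Then

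$$\dot U=-q+\alpha_0\tilde y^\top Q(S-R+\Delta)\tilde y+\tilde y^\top(I+\alpha_0Q)e.$$

By (18) and Young's inequality,

$$\tilde y^\top QS\tilde y\le\frac q2-\frac{d^2\|\tilde y\|^2}{2n_y^2},\qquad|\tilde y^\top QR\tilde y|\le\frac{d^2\|\tilde y\|^2}{4n_y^2}+n_y^2\|R\|\,q.$$

Choose $\alpha_0$ so that also $\alpha_0(\frac12+n_y^2\|R\|)\le\frac12$ on $\mathcal P$. Then

$$\dot U\le-\frac q2-\frac{\alpha_0d^2}{4n_y^2}\|\tilde y\|^2+Cd\|\tilde y\|\big(\|\Delta\|\|\tilde y\|+d^{-1}\|e\|\big).$$

Another application of Young's inequality gives (9). ∎

*Proof of Lemma 3.* We may assume $\varphi(0)\in[0,2\pi]$. The functions $\varphi$ under consideration then form a compact set in the uniform norm. The transition matrix depends continuously on $\varphi$ and on the losses. It thus suffices to show that its norm is less than one in each case.

Otherwise, some nonzero solution has constant norm, so $Ru\equiv0$ on $[0,T]$. Its source-current component vanishes, and hence so does its dc-voltage component. The ac circuit therefore oscillates freely and without dissipation. Because every $\beta_a$ is nonzero, its port current

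$$i(t)=A_0+A_+e^{\mathrm j\omega_{\rm res}t}+A_-e^{-\mathrm j\omega_{\rm res}t}$$

is not identically zero. The dc-link equation gives $\mathrm{Re}(e^{-\mathrm j\varphi}i)\equiv0$. Except at finitely many times, we thus have

$$e^{2\mathrm j\varphi(t)}=-\frac{A_+z^2+A_0z+A_-}{\bar A_-z^2+\bar A_0z+\bar A_+},\qquad z=e^{\mathrm j\omega_{\rm res}t}.$$

After cancelling common factors, the right-hand side is a rational function of degree at most two with modulus one on the unit circle. By continuity, the identity then holds on all of $[0,T]$. The winding number $m$ of this function satisfies $|m|\le2$, and $\varphi(T)-\varphi(0)=m\pi$.

The mean of $\dot\varphi$ is therefore $m\omega_{\rm res}/2$, which lies at distance at least $\gamma_{\rm c}$ from $\omega_0$. This contradicts $|\dot\varphi-\omega_0|\le\gamma<\gamma_{\rm c}$. ∎
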